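# Convex Selection Counts Ordered Supports: A Sharp Threshold for Combinatorial Sparsity Models under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured norms are designed so that a convex least squares problem selects the variables of a structured sparse signal. We determine how many measurements the best such design needs. Fix any downward compatible combinatorial sparsity model whose largest support has size $k$, and let $H$ be the logarithm of the number of its *ordered* supports. The sensing matrix and the noise are iid Gaussian. Each fixed model signal with sufficiently large nonzero entries must be recovered, with a prescribed constant probability, with its exact support and with bounded error. We construct a norm that achieves this from $2H+O(\sqrt{kH})$ measurements. We prove that no convex regularizer achieves it from more than $k$ but fewer than $2H-O(\sqrt{kH})$ measurements, even when an oracle tunes it. This extends Wainwright's threshold for the LASSO to all such models and all convex regularizers. For rooted binary subtrees with $k$ nodes, the threshold is $(2+o(1))k\log k$, whereas combinatorial selection needs $O(k)$ measurements. The general norm is not claimed to be efficiently computable.

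## I. Introduction

Given observations $y=\Phi x^*+\varepsilon$ with $\Phi\in\mathbb R^{m\times n}$, the standard way to select variables is to solve

$$\widehat x\in\arg\min_z\ \tfrac12\|y-\Phi z\|_2^2+\lambda R(z) \tag{1}$$

and read off the support of $\widehat x$. The choice $R=\|\cdot\|_1$ gives the LASSO [1]. For iid Gaussian matrices and $k$-sparse signals, Wainwright [2] showed that the LASSO starts to select the correct support at $m\approx 2k\log(n-k)$. See [3] for a non-asymptotic treatment.

When the support belongs to a known family, one can build that knowledge into $R$. Norms have been derived for this purpose from groups, set functions and totally unimodular constraints [4]–[6]. Kyrillidis and Cevher [7] argued that this continuous approach falls short, and that selection should be done combinatorially. Their CLASH algorithm combines shrinkage with projections onto a combinatorial sparsity model (CSM), following model-based compressive sensing [8]. The evidence for its advantage was experimental. Deciding the matter requires a comparison with *every* convex regularizer.

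We make this comparison for iid Gaussian matrices. Given exact projections, combinatorial methods recover the signals of a CSM $\mathcal C$ from $O(\log|\mathcal C|)$ measurements [8], [9]. We show that the threshold for exact selection with bounded error by convex regularized least squares is

$$m=(2+o(1))\,\log\sum_{S\in\mathcal C}|S|!\qquad\text{as }|\mathcal C|\to\infty. \tag{2}$$

Thus a convex regularizer can exploit the structure of any model, but it pays for the order of the support as well as for the support. The reason is that the entries of a signal can be sorted by magnitude in any order. Each order leads to a face of the dual ball, and every one of these faces must be wide enough to keep the irrelevant variables out.

Earlier sharp selection thresholds concern particular norms, such as the $\ell_1$-norm [2] and the $\ell_1/\ell_2$-norm [10]. The conditions in [11], [12] decide whether a given regularizer selects a given signal, but do not optimize over regularizers. Optimal convex regularizers are studied in [13], and barriers for classes of convex penalties in [14], [15]. Those works concern noiseless recovery or estimation error. To our knowledge, neither direction of (2) has been published for general CSMs.

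Sections II and III fix the setting and count ordered supports. Section IV states the results. Section V proves the threshold from five lemmas, and Section VI concludes. The Appendix contains the remaining proofs.

## II. Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. The restriction of a vector $x$ to $S\subseteq[n]$ is $x_S$. The columns of $\Phi$ are $\phi_i$, and $\Phi_S$ is the submatrix indexed by $S$. An unmarked norm is Euclidean, and logarithms are natural. Constants $C_p$ depend only on $p$ and may change between occurrences.

Let $Q$ be the upper tail of the standard normal law. Integrating the density over $[b,b+1]$ gives

$$Q(b)\ge e^{-(b+2)^2/2}\qquad(b\ge0). \tag{3}$$

**Combinatorial notions of sparsity:** We use the notion of CSM from [7], after deleting coordinates that never occur.

**Definition 1 (Support families and CSMs).** A *support family* is a collection $\mathcal F$ of subsets of $[n]$ whose union is $[n]$. Its sparsity $k\ge1$ is the largest size of a member. A *CSM* is a support family that is downward compatible: every subset of a member is a member.

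**Properties of the regression matrix:** The entries of $\Phi$ are iid $\mathcal N(0,1/m)$. Unless stated otherwise, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$.

**Convex selection:** Let $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex. Its *path* consists of all $z$ with $R(z)<\infty$ that minimize $\|y-\Phi z'\|$ subject to $R(z')\le R(z)$. The path contains the solutions of (1) for every $\lambda>0$. It also contains the solutions of the constrained problem for every radius.

**Definition 2 (Selection).** Let $p\in(0,1)$. We say that $R$ *selects* $\mathcal F$ from $m$ measurements at level $p$ if there are $\sigma,\beta,B>0$ with the following property. For every $x^*$ with support in $\mathcal F$ and nonzero entries of magnitude at least $\beta$, the path contains, with probability at least $p$, a vector $z$ such that

$$\operatorname{supp}(z)=\operatorname{supp}(x^*),\qquad \|z-x^*\|\le B. \tag{4}$$

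The regularizer may depend on $\mathcal F,m,\sigma,\beta$ and $B$, but not on the realization of $\Phi$ or $\varepsilon$. The tuning may be done by an oracle that sees both $x^*$ and the data. The ratios $\beta/\sigma$ and $B/\sigma$ may be arbitrarily large.

We only consider $m>k$. With fewer measurements, $k$ columns interpolate the noise, and the oracle could simply be handed its answer by $R=0$.

## III. Ordered supports of CSMs

**Definition 3 (Ordered entropy).** The *ordered entropy* of a CSM $\mathcal C$ is

$$H=\log\sum_{S\in\mathcal C}|S|!\,.$$

Downward compatibility gives $H\ge\log|\mathcal C|\ge k\log2$, and clearly $H\ge\log k!$. Hence $H/k\to\infty$ along every sequence of CSMs with $|\mathcal C|\to\infty$.

### A. Example CSMs

Suppose that $\mathcal C$ has $L$ maximal supports, all of size $k$. Every matroid of rank $k$ is of this kind. Since $\sum_s\binom ks s!\le e\,k!$, we have

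$$\log L+\log k!\ \le\ H\ \le\ \log L+\log k!+1. \tag{5}$$

This gives the following values as $k\to\infty$.

| Model | $\log\lvert\mathcal C\rvert$ | $2H$ |
|---|---|---|
| At most $k$ of $n$ indices | $\Theta(k\log(en/k))$ | $(2+o(1))\,k\log n$ |
| At most one index in each of $k$ blocks of size $b$ | $k\log(b+1)$ | $(2+o(1))\,k\log(kb)$ |
| Subsets of rooted binary subtrees with $k$ nodes | $\Theta(k)$ | $(2+o(1))\,k\log k$ |

The last row uses the Catalan bound $L\le4^k$.

## IV. The threshold for convex selection

**Theorem 1 (Sharp threshold).** *For every $p\in(0,1)$ there is a constant $C_p$ such that the following holds, in the setting of Section II, for every CSM $\mathcal C$ with sparsity $k$ and ordered entropy $H$.*

*(i) There is a finite set $W\subset\mathbb Z_{\ge0}^n$ such that the norm*

$$R(x)=\|x\|_1+\max_{w\in W}\sum_i w_i|x_i| \tag{6}$$

*selects $\mathcal C$ at level $p$ whenever $m\ge2H+C_p\sqrt{kH}$. It does so for every $\sigma>0$, as the unique solution of (1), with a nonrandom $\lambda$ that does not depend on $x^*$.*

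*(ii) If $k<m\le2H-C_p\sqrt{kH}$, then no convex function selects $\mathcal C$ at level $p$.*

Because $p$ is arbitrary and $\sqrt{kH}=o(H)$ as $|\mathcal C|\to\infty$, the transition (2) is sharp.

Since $H\ge\log k!$, every CSM costs at least $(2-o(1))k\log k$ measurements. So if $k\ge n^\theta$ for a fixed $\theta>0$, no convex regularizer for any CSM improves on the unstructured threshold $2k\log n$ by more than a factor $1/\theta+o(1)$.

In contrast, model-based hard thresholding with exact projections has error $O(\|\varepsilon\|)$ from $O(\log|\mathcal C|)$ measurements [8], [9]. For large $\beta$, discarding the entries below $\beta/2$ then gives the exact support. For the tree model, and for blocks of bounded size, the saving is a factor of order $\log k$.

The lower bound is not caused by a handful of stray variables.

**Theorem 2 (False selections).** *Let $\mathcal C$ be a CSM, let $f\ge1$, and let $m>k+f$. Let $R$ be convex and $\sigma,\beta,B>0$. Suppose that for every $x^*$ as in Definition 2 there is a nonrandom $\lambda=\lambda(x^*)>0$ such that, with probability at least $p$, problem (1) has a solution $z$ with*

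$$|\operatorname{supp}(z)\setminus\operatorname{supp}(x^*)|\le f,\qquad\|z-x^*\|\le B.$$

*Then*

$$m\ge2H-2k\log(f+1)-C_p\sqrt{kH}.$$

With nonrandom tuning, therefore, tolerating $k^{o(1)}$ false selections leaves the threshold unchanged. Tolerating $k^{1-\alpha}$ of them, for fixed $\alpha>0$, still costs at least $(2\alpha-o(1))k\log k$ measurements. We do not prove a matching upper bound in this second regime.

In the examples of Section III, the cost also remains when only maximal supports have to be selected.

**Theorem 3 (Maximal supports).** *Fix $p\in(0,1)$ and let $k\to\infty$. The least $m>k$ from which some convex function selects $\mathcal F$ at level $p$ is*

*(a) $(2+o(1))k\log n$, if $\mathcal F$ consists of all $k$-subsets of $[n]$ and $n\ge2k$;*

*(b) $(2+o(1))k\log n$, if $\mathcal F$ consists of the sets with exactly one index in each of $k$ blocks of size $b=n/k\ge2$;*

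*(c) $(2+o(1))k\log k$, if $\mathcal F$ consists of the rooted subtrees with exactly $k$ nodes in a complete binary tree with $n$ nodes, where $2k\le n<2^k$.*

If $\beta>B$ and $x^*$ has maximal support, then any $z$ that is supported in the model and lies within $B$ of $x^*$ satisfies (4). So Theorem 3 also gives the cost of asking for an accurate solution that lies in the model. This is the interpretability property sought in [7].

**Remark 1 (The error bound).** Suppose that $R$ is a norm and $\lambda$ is fixed. A solution of (1) supported in $S=\operatorname{supp}(x^*)$ satisfies

$$(z-x^*)_S=(\Phi_S^T\Phi_S)^{-1}(\Phi_S^T\varepsilon-\lambda u)$$

with $u$ in a fixed bounded set. In this case the error bound in (4) is automatic for large $B$, after an arbitrarily small decrease of $p$.

## V. Proof of Theorems 1 and 2

### A. Constructing the norm

Let $D$ be the dual unit ball of a norm. For $S\subseteq[n]$ and $u\in\mathbb R^S$, the *fiber* over $u$ is

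$$D(u)=\{v\in\mathbb R^{S^c}:(u,v)\in D\}.$$

We call the norm *$(A,\gamma)$-adapted to $S$* if, whenever $D(u)$ is nonempty,

- $\|u\|\le A$;
- $D(u)$ contains $[-1,1]^{S^c}$;
- $D(u)$ has standard Gaussian measure at least $1-\gamma$.

The first lemma is the primal-dual witness argument of [2], written for such norms.

**Lemma 1 (Dual witness).** *Let $R$ be $(A,\gamma)$-adapted to $S=\operatorname{supp}(x^*)$, where $|S|\le k$. Let $\varepsilon$ be a fixed vector with $\|\varepsilon\|\le\eta$. Suppose that $\eta,\lambda,t>0$ satisfy*

$$\sqrt m\ge A+\eta/\lambda+\sqrt k+t,$$

*and put $\nu=1-(\sqrt k+t)/\sqrt m$. With probability at least $1-\gamma-e^{-t^2/2}$, problem (1) has a unique solution, this solution is supported in $S$, and its error is at most $(\eta+\lambda A)/\nu^2$.*

We therefore need a convex body with small projections, all of whose fibers have measure close to one.

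**Lemma 2 (Amplified pruning).** *For every CSM $\mathcal C$ and every integer $M\ge k$, there is a norm of the form (6) that is $(A,A^2/(2M))$-adapted to every $S\in\mathcal C$, where*

$$A=\sqrt{2H+2k\log(4eM/k)}+3\sqrt k.$$

The proof deletes fibers whose probability is exponentially small. It measures that probability using the maximum of $M$ Gaussian vectors, so a surviving fiber has probability close to one for a single vector. The deletion step resembles the sunflower closures of monotone circuit complexity [16]. The use of independent copies follows Bollobás and Thomason [17].

*Proof of Theorem 1(i).* Put $\gamma=(1-p)/3$ and $h=H/k\ge\log2$. Take $M=\lceil KH\rceil$ with $K\ge2$, so that $k\le M\le2KH$. Then

$$A\le\sqrt{2H}+\sqrt k\left(3+\frac{\log(8eKh)}{\sqrt{2h}}\right)\le\sqrt{2H}+O(\sqrt k\log K).$$

Thus $A^2/(2M)=O(K^{-1}\log^2K)$, which is at most $\gamma$ for a suitable $K=K(p)$.

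Choose $\eta$ with $\Pr(\|\varepsilon\|>\eta)\le\gamma$. Condition on $\varepsilon$ and apply Lemma 1 with $\lambda=\eta$ and $t=\sqrt{2\log(1/\gamma)}$. Its hypothesis holds when $m\ge2H+C_p\sqrt{kH}$. Let $B$ be the resulting error bound and let $\beta=2B$. Then no entry on $S$ can vanish, and (4) holds with probability at least $p$. ∎

**Remark 2 (An explicit optimal norm for trees).** Let $c=2\log k+2\log\log k$. Define $D$ by the constraints $\|u_T\|^2\le c|T|$ for all rooted subtrees $T$. This is the dual ball of one of the relaxations in [5].

Let $S$ be a rooted subtree with $k$ nodes. Every nonempty fiber over $S$ contains each $v$ that satisfies the same constraints on all subtrees hanging from $S$. There are at most $(k+1)4^j$ such subtrees with $j$ nodes. A Gaussian vector violates any one of them with probability at most $(ce^{1-c})^{j/2}$, and the resulting sum over $j\ge1$ is $o(1)$. So this norm is $(\sqrt{ck},o(1))$-adapted to $S$, and it attains the threshold of Theorem 3(c).

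### B. The lower bound

We first replace an arbitrary convex function by limiting dual balls, which describe its behavior on large signals. Large signals were used in [15] to expose the bias of seminorm penalties.

Call $v$ a *normal at $z$* if $\langle v,z'-z\rangle\le0$ whenever $R(z')\le R(z)$. By first-order optimality, $\Phi^T(y-\Phi z)$ is a normal at every point $z$ of the path.

**Lemma 3 (Limiting faces).** *Let $R:\mathbb R^n\to\mathbb R$ be convex, and let $\beta,B>0$. After relabeling the coordinates, there are compact convex sets $D_i\subseteq[-1,1]^i$, $i\in[n]$, such that $0\in D_i$, $\max_{u\in D_i}|u_i|=1$, and the following holds.*

*Let $\max S=i$. Let $o$ be an extreme point of the projection of $D_i$ onto $\mathbb R^S$, with $|o_i|=1$, and put $G=\{u\in D_i:u_S=o\}$. For every $\zeta>0$ there is a signal $x^*$, with support $S$ and nonzero entries of magnitude at least $\beta$, such that every normal $v$ at every $z$ with $\|z-x^*\|\le B$ satisfies*

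$$v_{[i]}=\theta u\quad\text{for some }\theta\ge0\text{ and some }u\text{ with }\operatorname{dist}(u,G)\le\zeta. \tag{7}$$

We reach a difficult face by maximizing one coordinate at a time. The following game records the choices.

**Definition 4 (Ranking game).** In round 1 the indices are ranked $1,\dots,n$, and a player picks $i_1$. In round $j\ge2$, a *ranking rule* orders the unpicked indices smaller than $i_1$, as a function of the earlier picks. The player then picks one of them, $i_j$.

A *play* consists of picks $i_1,\dots,i_\ell$ and a set $S$ that contains them and has $\max S=i_1$. Let $n_j$ be the number of indices outside $S$ that precede $i_j$ in round $j$. The *value* of the play is

$$V=\sum_{j=1}^{\ell}\log(1+n_j).$$

**Lemma 4 (Cost of a play).** *Let $\mathcal F$ be a support family. Suppose either that a convex $R$ selects $\mathcal F$ at level $p$ from $m>k$ measurements, in which case put $f=0$, or that the hypotheses of Theorem 2 hold for $\mathcal F$. After relabeling the coordinates, there is a ranking rule under which every play with $S\in\mathcal F$ satisfies*

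$$m+C_p\sqrt{km}\ \ge\ 2V-2k\log(f+1).$$

Informally, a pick that outranks $n_j$ irrelevant variables must carry a weight above the largest of $n_j$ Gaussians. Its squared weight is then about $2\log n_j$ or more, and these squared weights add up to a lower bound on $m$.

**Lemma 5 (Value of a CSM).** *There is an absolute constant $C_0$ such that, for every CSM $\mathcal C$ and every ranking rule, some play with $S\in\mathcal C$ has $V\ge H-C_0\sqrt{kH}$.*

*Proof of Theorems 1(ii) and 2.* We may assume that $m\le2H$. Lemmas 4 and 5 then give

$$m\ge2H-2k\log(f+1)-C_p\sqrt{kH}.$$

This is Theorem 2. Taking $f=0$ and enlarging $C_p$ gives Theorem 1(ii). ∎

## VI. Conclusions

For iid Gaussian measurements and signals with large nonzero entries, the cost of exact selection with bounded error by convex regularized least squares is governed by the ordered supports of a CSM. Combinatorial selection needs only a constant times the logarithm of the number of unordered supports. The advantage anticipated in [7] is therefore real, and it grows without bound whenever $\log|\mathcal C|=o(k\log k)$.

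The lower bound concerns the worst case over signal amplitudes, and its signals may have a large dynamic range. It does not cover estimators that are thresholded afterwards, since thresholding is itself a combinatorial selection step. The set $W$ in (6) can be exponentially large. It remains open whether Theorem 2 is tight for every CSM when $f$ is a power of $k$.

## Appendix

### A. Proof of Lemma 1

With probability at least $1-e^{-t^2/2}$, the least singular value of $\Phi_S$ is at least $\nu$ [18]. Condition on such a $\Phi_S$.

Let $z$ minimize (1) among vectors supported in $S$, and put $r=y-\Phi z$. Optimality gives $\Phi_S^Tr=\lambda u$, where $D(u)\ne\emptyset$ and $\langle u,z_S\rangle=R(z)$. In particular, $\|u\|\le A$.

Let $\varepsilon_\perp$ be the component of $\varepsilon$ orthogonal to the range of $\Phi_S$. Then

$$r=\varepsilon_\perp+\lambda\Phi_S(\Phi_S^T\Phi_S)^{-1}u,\qquad (z-x^*)_S=(\Phi_S^T\Phi_S)^{-1}(\Phi_S^T\varepsilon-\lambda u).$$

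The second identity gives the error bound. The first gives

$$\|r\|\le\sqrt{\eta^2+\lambda^2A^2/\nu^2}<(\eta+\lambda A)/\nu\le\lambda\sqrt m.$$

Neither $r$ nor $u$ depends on $\Phi_{S^c}$. Hence $\Phi_{S^c}^Tr/\lambda$ has the law of $\tau g$, where $g$ is standard Gaussian and $\tau=\|r\|/(\lambda\sqrt m)<1$.

With probability at least $1-\gamma$ we have $g\in D(u)$. By convexity, $D(u)$ then contains $\tau g+(1-\tau)[-1,1]^{S^c}$. So for every $z'$,

$$\lambda R(z')\ge\langle\Phi^Tr,z'\rangle+\lambda(1-\tau)\|z'_{S^c}\|_1,$$

with equality at $z'=z$. The objective at $z'$ therefore exceeds the objective at $z$ by at least

$$\tfrac12\|\Phi(z'-z)\|^2+\lambda(1-\tau)\|z'_{S^c}\|_1.$$

This is positive unless $z'=z$. ∎

### B. Proof of Lemma 2

Let $g^1,\dots,g^M$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $X_i=\max_a\lfloor|g_i^a|\rfloor$. The coordinates of $X$ are independent, and $\Pr(X_i\ge j)\le Me^{-j^2/2}$ for all integers $j\ge0$.

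A *pattern* is a pair $(S,u)$ with $S\in\mathcal C$ and $u\in\mathbb Z_{\ge0}^S$. We extend $u$ by zeros when needed. Give the pattern the weight

$$\omega(S,u)=e^{-H}\,|S|!\;2^{-\|u\|_1-|S|}.$$

These weights sum to one.

*Pruning.* Start from $W=\mathbb Z_{\ge0}^n$. While there is a pattern with $u\in W$ and

$$\Pr(X\in W,\ X_S\ge u)<\omega(S,u)/2,$$

delete from $W$ every $w$ with $w_S\ge u$.

The set $W$ stays downward closed. No pattern vector dominates one that was used earlier, so the process terminates by Dickson's lemma. Each pattern is used at most once, so the deleted probability is at most $1/2$. The final $W$ is therefore nonempty.

*Surviving patterns.* Fix a pattern with $u\in W$. Put $s=|S|$ and

$$q=\Pr\big((u,\lfloor|g^1_{S^c}|\rfloor)\in W\big).$$

If $X\in W$ and $X_S\ge u$, then $(u,\lfloor|g^a_{S^c}|\rfloor)\in W$ for every $a$. By independence,

$$\omega(S,u)/2\le\Pr(X_S\ge u)\,q^M\le\min\big\{M^se^{-\|u\|^2/2},\ q^M\big\}. \tag{8}$$

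Put $A_0^2=2H+2k\log(4eM/k)$. We have $M^s/s!\le(eM/k)^k$, $s+1\le2k$ and $\|u\|_1\le\sqrt k\|u\|$. So the first bound in (8) gives

$$\|u\|^2\le A_0^2+2\sqrt k\,\|u\|.$$

It follows that $\|u\|\le A_0+2\sqrt k$ and $\|u+\mathbf 1_S\|\le A$. It also follows that

$$\log\frac2{\omega(S,u)}\le\frac{A_0^2}2+\sqrt k\,(A_0+2\sqrt k)\le\frac{A^2}2.$$

The second bound in (8) now gives $q\ge e^{-A^2/(2M)}\ge1-A^2/(2M)$.

*Convexification.* Every singleton belongs to $\mathcal C$, so the bound on $\|u\|$ shows that $W$ is finite. The dual ball $D$ of (6) is the convex hull of the boxes

$$\{v:|v_i|\le w_i+1\text{ for all }i\},\qquad w\in W.$$

Fix $S\in\mathcal C$ and $w\in W$. Then $(S,w_S)$ is a surviving pattern. Let $u'$ lie in the projection of the box of $w$ onto $\mathbb R^S$. We have $\|u'\|\le A$. The fiber $D(u')$ contains the unit cube, and it contains every $v$ with $(w_S,\lfloor|v|\rfloor)\in W$. So its Gaussian measure is at least $1-A^2/(2M)$.

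Every point in the projection of $D$ is a convex combination of such points $u'$. The norm bound and the inclusion of the cube pass to convex combinations. So does the measure bound, because the Gaussian measure of $D(u')$ is a log-concave function of $u'$ by Prékopa's theorem [19]. ∎

### C. Proof of Lemma 3

For $t>R(0)$, let $K_t=\{R\le t\}$. These closed convex sets contain $0$ in their interiors, and they eventually contain any given ball. So their polars $K_t^\circ$ are compact, contain $0$, and have radius tending to zero.

Put $w_i(t)=\max\{|u_i|:u\in K_t^\circ\}$. After relabeling, $w_1(t)\le\dots\le w_n(t)$ along some sequence $t\to\infty$.

Suppose that $w_i(t)=0$ for some $t$ in this sequence. Then $K_t$ contains the span of the first $i$ coordinate vectors. A finite convex function that is bounded above on a subspace is invariant under translations along it. Hence every normal has $v_{[i]}=0$, and (7) holds with $D_i=[-1,1]^i$ and $\theta=0$.

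For each remaining $i$, use Blaschke's selection theorem to pass to a subsequence along which the projection of $K_t^\circ/w_i(t)$ onto $\mathbb R^{[i]}$ converges in the Hausdorff metric. Call the limit $D_i$. It lies in $[-1,1]^i$, contains $0$, and has $\max|u_i|=1$.

Fix $S$, $o$ and $\zeta$. By compactness, there is $\zeta'\in(0,1)$ such that every $u\in D_i$ with $\|u_S-o\|<\zeta'$ lies within $\zeta/2$ of $G$. Let

$$Y=\operatorname{conv}\{u_S:u\in D_i,\ \|u_S-o\|\ge\zeta'\}.$$

This compact set contains $0$. It does not contain $o$, because $o$ is extreme. So there is $\xi\in\mathbb R^S$ with

$$\langle o,\xi\rangle>1>\max_{a\in Y}\langle a,\xi\rangle.$$

After a small perturbation, all entries of $\xi$ on $S$ are nonzero.

Put $x_t=\xi/w_i(t)$. Its nonzero entries exceed $\beta$ in magnitude for large $t$. Suppose that, for all large $t$, property (7) fails for some normal $v_t$ at some $z_t$ with $\|z_t-x_t\|\le B$. Then $v_t\ne0$. Uniformly over $u\in K_t^\circ$,

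$$\langle u,z_t\rangle=\langle u_S,\xi\rangle/w_i(t)+o(1). \tag{9}$$

Choosing $u$ with $u_S/w_i(t)\to o$ shows that $z_t\notin K_t$ for large $t$. Thus $K_t\subseteq\{R\le R(z_t)\}$, and

$$\langle v_t,z_t\rangle\ge\sup_{z\in K_t}\langle v_t,z\rangle>0.$$

So $u_t=v_t/\langle v_t,z_t\rangle$ belongs to $K_t^\circ$ and satisfies $\langle u_t,z_t\rangle=1$.

Let $u\in D_i$ be a limit point of $(u_t)_{[i]}/w_i(t)$. By (9), $\langle u_S,\xi\rangle=1$. Hence $u_S\notin Y$, and so $\operatorname{dist}(u,G)\le\zeta/2$. This contradicts the failure of (7) for all large $t$. ∎

### D. Proof of Lemma 4

Rescaling $\Phi$, $\sigma$ and $\lambda$, we may take the entries of $\Phi$ to be standard normal.

Every index lies in some support. So the domain of $R$ comes within a fixed distance of every point on every coordinate axis. A convex set with this property is all of $\mathbb R^n$. Thus $R$ is finite, and Lemma 3 applies.

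*The ranking rule.* After the first pick, put $G_0=D_{i_1}$. In round $j\ge2$, rank the available indices $l$ by increasing value of $\max_{u\in G_{j-1}}|u_l|$, breaking ties by label.

For each pick $i_j$, put $a_j=\max_{u\in G_{j-1}}|u_{i_j}|$, so that $a_1=1$. Let $G_j$ be the part of $G_{j-1}$ where $u_{i_j}=a_j$. If that part is empty, use the part where $u_{i_j}=-a_j$.

Fix a play with $S\in\mathcal F$. After the last pick, successively maximize the remaining coordinates in $S$. This gives a set $G=\{u\in D_{i_1}:u_S=o\}$. The point $o$ is a lexicographic maximum, up to signs, and is therefore extreme in the projection of $D_{i_1}$.

Let $Z_j$ be the set of the $n_j$ indices outside $S$ that precede $i_j$. Since the sets $G_j$ are nested,

$$\sum_ja_j^2\le\|o\|^2,\qquad |u_l|\le a_j\quad(u\in G,\ l\in Z_j). \tag{10}$$

Put

$$t=\sqrt{2\log(4/p)},\qquad b_j=\frac{a_j(\sqrt m+t)}{\|o\|},\qquad c_p=\frac4p\Big(1+\log\frac2p\Big).$$

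By Gaussian concentration, the event $\mathcal E=\{\|\Phi_So\|\le(\sqrt m+t)\|o\|\}$ fails with probability at most $p/4$. We claim that, for every $j$,

$$(1+n_j)\,Q(b_j)\le c_p(f+1). \tag{11}$$

Take the signal given by Lemma 3 for some $\zeta\in(0,1)$. By (7) and (10), the residual $r=y-\Phi z$ of a successful $z$ satisfies

$$\Phi_S^Tr=\theta u_S,\qquad\|u_S-o\|\le\zeta,\qquad|\langle\phi_l,r\rangle|\le\theta(a_j+\zeta)\quad(l\in Z_j) \tag{12}$$

for some $\theta\ge0$.

*Exact selection with oracle tuning.* Here $z$ is supported in $S$, so

$$r=\varepsilon_\perp+\theta\,\Phi_S(\Phi_S^T\Phi_S)^{-1}u_S. \tag{13}$$

The vector $\varepsilon_\perp$ is defined as in Appendix A. It is almost surely nonzero, because $m>k$.

Put $\rho=\Phi_S(\Phi_S^T\Phi_S)^{-1}o$. Call $l\in Z_j$ *bad* if $|\langle\phi_l,\rho\rangle|>a_j$ and $\langle\phi_l,\rho\rangle\langle\phi_l,\varepsilon_\perp\rangle>0$.

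Consider the event that (12) and (13) have a solution $(\theta,u_S)$. It has probability at least $p$ for every $\zeta$, and it shrinks as $\zeta\downarrow0$. If some $l$ is bad, then for all sufficiently small $\zeta$ there is no solution with $\theta\ge0$. Hence, with probability at least $p$, no index is bad.

Condition on $(\Phi_S,\varepsilon)$. Since $\rho\perp\varepsilon_\perp$, the indices of $Z_j$ are bad independently, each with probability $Q(a_j/\|\rho\|)$. Moreover, $\langle\rho,\Phi_So\rangle=\|o\|^2$, so on $\mathcal E$ we have $\|\rho\|\ge\|o\|/(\sqrt m+t)$. Therefore

$$p\le p/4+e^{-n_jQ(b_j)},$$

which implies (11).

*False selections with nonrandom tuning.* Put $q=\lfloor pn_j/(4f)\rfloor$. If $q=0$, then (11) is immediate, so assume that $q\ge1$.

A uniformly random $q$-subset of $Z_j$ meets a given set of at most $f$ indices with probability at most $p/4$. By averaging, there is a fixed $q$-subset $Z$ such that, with probability at least $3p/4$, some successful solution vanishes on $Z$.

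Such a solution also solves (1) under the constraint $z_Z=0$. All solutions of this restricted problem have the same residual $r$, by strict convexity of the squared loss. This residual does not depend on $\Phi_Z$. On the event of success it is almost surely nonzero, because $m>k+f$.

On $\mathcal E$, (12) gives

$$\theta\|o\|(\|o\|-\zeta)\le\langle r,\Phi_So\rangle\le\|r\|(\sqrt m+t)\|o\|.$$

Consequently,

$$\frac{|\langle\phi_l,r\rangle|}{\|r\|}\le\frac{(a_j+\zeta)(\sqrt m+t)}{\|o\|-\zeta}\qquad(l\in Z).$$

Given $\varepsilon$ and the columns outside $Z$, the left sides are absolute values of $q$ independent standard normals. Letting $\zeta\downarrow0$ yields

$$3p/4\le p/4+e^{-qQ(b_j)}.$$

So $qQ(b_j)\le\log(2/p)$. Since $n_j\le4f(q+1)/p$, claim (11) follows.

*Summation.* By (3) and (11),

$$(b_j+2)^2\ge2\log(1+n_j)-2\log\big(c_p(f+1)\big).$$

By (10), $\sum_jb_j^2\le(\sqrt m+t)^2$. There are at most $k$ rounds, so the triangle inequality gives

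$$(\sqrt m+t+2\sqrt k)^2\ge2V-2k\log\big(c_p(f+1)\big).$$

The lemma follows because $m>k$. ∎

### E. Proof of Lemma 5

Let $L_s$ be the number of supports of size $s$. Choose $s\ge1$ to maximize $s!L_s$, and put $H'=\log((s-1)!L_s)$. Then

$$H-\log(k(k+1))\le H'\le H.$$

Set $\alpha=k/(4H)<1/2$, $d=\lfloor\alpha(s-1)\rfloor$ and $\ell=s-d$.

Draw a support $T$ of size $s$ uniformly at random. Let $i_1=\max T$, and list the other elements in uniformly random order as $i_2,\dots,i_s$. Play $i_1,\dots,i_\ell$, and discard the last $d$ elements. The set $S=\{i_1,\dots,i_\ell\}$ belongs to $\mathcal C$ by downward compatibility.

*The picks have high positions.* The Shannon entropy of $(i_1,\dots,i_s)$ is $H'$. Given $i_1$, the other entries are exchangeable. So the conditional entropy of $i_j$ given its predecessors is nonincreasing for $j\ge2$. It follows that $(i_1,\dots,i_\ell)$ has entropy at least $(1-\alpha)H'$.

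Let $\pi_j\ge1$ be the position of $i_j$ in the ranking of round $j$. These positions determine the picks. Since $\sum_{a\ge1}a^{-1-\alpha}\le2/\alpha$, Gibbs' inequality bounds the entropy of $\pi_j$ by

$$(1+\alpha)\,\mathbb E\log\pi_j+\log(2/\alpha).$$

Subadditivity of entropy now gives

$$\sum_{j\le\ell}\mathbb E\log\pi_j\ge(1-2\alpha)H'-k\log(2/\alpha). \tag{14}$$

*Many preceding indices stay outside $S$.* Let $U_j$ be the number of discarded elements that precede $i_j$ in round $j$. Then $U_1=d$. For $j\ge2$, the indices $i_j,i_{\ell+1},\dots,i_s$ are exchangeable given the earlier picks. So $U_j$ is uniform on $\{0,\dots,d\}$. In both cases,

$$\mathbb E\log(1+U_j)\ge\log\frac{d+1}e\ge\log\frac{\alpha s}{2e}.$$

We also have $n_j\ge U_j$ and $\pi_j\le n_j+s$. Hence

$$\frac{1+n_j}{\pi_j}\ge\frac{1+n_j}{s+n_j}\ge\frac{1+U_j}{s+U_j}\ge\frac{1+U_j}{2s}.$$

Combining these bounds with (14) gives

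$$\mathbb EV\ge(1-2\alpha)H'-k\log\frac{8e}{\alpha^2}\ge H-\log(k(k+1))-\frac k2-k\log\frac{128eH^2}{k^2}.$$

Since $H/k\ge\log2$, the subtracted terms are $O(\sqrt{kH})$. Some play attains at least this expectation. ∎

### F. Proof of Theorem 3

For the upper bounds, apply Theorem 1(i) and (5) to the downward closure of $\mathcal F$.

For the lower bounds, Lemma 4 gives $m\ge(2-o(1))V$ whenever $V/k\to\infty$. It remains to find a good play against an arbitrary ranking rule.

(a) Pick the last-ranked index in each of $k$ rounds. Then $n_j=n-k$ for every $j$, so $V\ge k\log(n/2)$.

(b) In each round, pick the last-ranked index among the unused blocks. Each of these blocks has $b-1$ indices that stay outside $S$, so $n_j\ge(k-j+1)(b-1)$. Hence

$$V\ge\log k!+k\log(b-1)=k\log n-O(k).$$

(c) Let $\mathcal T$ be the smallest complete top subtree with at least $2k$ nodes. Let $w$ be the least power of two that is at least $k/\log k$, and put $d=\lfloor k/\log^2k\rfloor$.

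Pick $i_1$ to be the largest label in $\mathcal T$. Initialize $S$ with the path from the root to $i_1$, together with all levels of size less than $w$. This uses $O(k/\log k)$ nodes.

Process the levels of $\mathcal T$ of sizes $w,2w,\dots$ in turn. The *candidates* in a level are its nodes outside $S$ whose parents lie in $S$. While more than $d$ candidates remain, pick the last-ranked one and add it to $S$. Stop the whole process as soon as $|S|=k$.

Each finished level abandons at most $d$ candidates. The abandoned nodes and their descendants thus occupy at most a fraction $2d/w=o(1)$ of each level. So, for large $k$, the set $S$ reaches size $k$ before $\mathcal T$ is exhausted. It is then a rooted subtree with $\max S=i_1$.

In every processed level where a pick was made, at least $d$ candidates stay outside $S$, and they precede each pick made while processing that level. Thus $n_j\ge d$ for all $j\ge2$, and

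$$V\ge\big(k-O(k/\log k)\big)\log d=(1-o(1))\,k\log k.\qquad∎$$

## References

[1] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Royal Statist. Soc. B*, 1996.

[2] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

[3] C. Dossal, M.-L. Chabanol, G. Peyré, and J. Fadili, "Sharp support recovery from noisy random measurements by $\ell_1$ minimization," arXiv:1101.1577.

[4] R. Jenatton, J.-Y. Audibert, and F. Bach, "Structured variable selection with sparsity-inducing norms," *J. Mach. Learn. Res.*, 2011.

[5] G. Obozinski and F. Bach, "Convex relaxation for combinatorial penalties," arXiv:1205.1240.

[6] M. El Halabi and V. Cevher, "A totally unimodular view of structured sparsity," *AISTATS*, 2015.

[7] A. Kyrillidis and V. Cevher, "Combinatorial selection and least absolute shrinkage via the CLASH algorithm," arXiv:1203.2936.

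[8] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

[9] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, 2011.

[10] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, 2011.

[11] J. D. Lee, Y. Sun, and J. E. Taylor, "On model selection consistency of regularized M-estimators," arXiv:1305.7477.

[12] S. Vaiter, G. Peyré, and J. Fadili, "Model consistency of partly smooth regularizers," *IEEE Trans. Inf. Theory*, 2018.

[13] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[14] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

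[15] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[16] B. Rossman, "The monotone complexity of $k$-clique on random graphs," *SIAM J. Comput.*, 2014.

[17] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, 1987.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.
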